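# Revealing Information without a Curator: Privacy and Obfuscation against Work-Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a statistical database can be published once and still be as accurate as a guarded one. Our main result compiles any stateless access algorithm, whose reads are determined by the query, into a static table. Any query can be answered with $t$ probes to the table. An adversary that makes at most $Tt$ probes learns no more than it would from $3T+\lambda$ queries to the algorithm, up to statistical error $2^{-\lambda}$. No hardness assumption is used. For an $n$-bit database and any constant $\gamma>0$, the table has size $n^{1+\gamma}+T$ times a polynomial in the size of the algorithm, $\lambda$ and $\log(nT)$. In the random oracle model the adversary may read the whole table, and only its oracle calls are bounded.

This gives a polynomial-size release that answers all $2^n$ subset sums within perturbation $\tilde O(\sqrt T)$, and is differentially private against adversaries limited to $T$ times the work of one honest query. The bound is tight up to logarithmic factors for $T\le n$. From a random oracle alone, we also obtain obfuscation of all circuits with a nearly quadratic gap between honest and adversarial work, and non-interactive key agreement for any fixed number of parties with security exponent arbitrarily close to the optimal value 2.

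## 1 Introduction

Consider a health survey whose funding is about to end. Researchers will want statistics from it for years, and nobody knows yet which ones. There will be no server to add noise to their answers and no administrator to count their questions. The survey can only leave a file behind. How accurate can that file be if the participants are to keep their privacy?

Dinur and Nissim [12] model the data by bits $d_1,\dots,d_n$ and a query by a subset sum. They describe two ways to preserve privacy. A curator who faces an adversary of running time $T$ can answer with perturbation $\tilde O(\sqrt T)$, a result obtained jointly with Dwork. Alternatively, in their *CD model*, the curator hands out a perturbed database and leaves. The perturbation is then about $\sqrt n$, and even this holds only for most queries.

Their reconstruction attack appears to rule out having both advantages. The owner of a CD can evaluate as many queries as she likes, and about $n$ answers within $o(\sqrt n)$ expose almost all the data. But this attack costs about $n$ times as much as an honest query. It says nothing about an adversary who can afford less.

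**Enforcing a Query Budget with No Curator.** We show that the bound on the adversary's work can do the curator's job. A file can be built so that $T$ times the honest work yields only about $T$ answers, however the work is spent. For a short list of queries this is easy, since each noisy answer can be locked separately. With exponentially many queries the answers must be computed from shared data, and the difficulty is to stop the adversary from sharing work among them.

### 1.1 A Brief Background

**Interactive and Non-Interactive Release.** Dwork, McSherry, Nissim and Smith [13] introduced differential privacy and separated the two settings. Blum, Ligett and Roth [9] showed that one release can serve very large query classes. Releases that are private against all efficient adversaries remain subject to the $\sqrt n$ barrier for subset sums. This includes computationally private releases [28], although computational privacy helps for other tasks under strong assumptions [18].

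**Obfuscation.** A file that acts as a black box is an obfuscated program. General black-box obfuscation against all polynomial-time adversaries is impossible [3]. Under standard assumptions it remains impossible with a random oracle [11], although special functions can be obfuscated there [26]. Positive results for general programs use secure hardware [19], limits on quantum storage [5], or functional encryption together with an idealized hash function [24]. Guan and Zhandry [21] proposed candidates for streamed programs under a classical storage bound.

**Polynomial Gaps.** Charging for access by computation goes back to Dwork and Naor [14]. Merkle [27] obtained key agreement from a random oracle with honest work $N$ and adversarial work about $N^2$, and Barak and Mahmoody [4] proved this optimal. For non-interactive agreement among $K$ parties, Afshar, Couteau, Mahmoody and Sadeghi [1] reached $N^{K/(K-1)}$. This is the best published bound we know of in that model.

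### 1.2 Privacy against Bounded Work

We measure work in two ways. In the first, the adversary pays for each cell of the file that it reads. A bound on running time implies such a bound, and the file is necessarily longer than the part the adversary can read. In the second, the adversary has the entire file and pays for classical calls to a random oracle. In both, all other computation is free, and the adversary may have any prior knowledge of the data.

The budget $T$ is fixed when the file is made, and it bounds the total work of a coalition. A sufficiently larger polynomial budget breaks privacy, as [12] shows it must. Our polynomial overheads are large, and we make no claim of practicality.

### 1.3 This Work

Our main result, Theorem 1, is the compiler described in the abstract. It applies to every stateless algorithm that chooses the entries it reads from the query alone. This includes every circuit that reads the whole database. Theorem 6 transfers the result to the random oracle model. There are three consequences.

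* **The CD model matches the interactive bound.** All subset sums can be released within $\tilde O(\sqrt T)$, with differential privacy against $T$ times the honest work (Theorem 7). For $T\le n$, perturbation $\Omega(\sqrt T)$ is necessary (Proposition 8).
* **Merkle's gap extends to obfuscation.** With a random oracle, any circuit can be obfuscated and evaluated with work about $T$, with black-box security against $T^2$ oracle calls. Here we suppress factors polynomial in the circuit size, $\lambda$ and $\log T$ (Section 4).
* **Key agreement.** For every fixed $K$ and $\gamma>0$, a random oracle gives $K$-party non-interactive key agreement with honest time $N$, in which $N^{2-\gamma}$ oracle calls yield vanishing advantage (Theorem 9).

**The Construction.** The file describes a network of small *stations*. Each station is secure as long as it is used on only a few inputs. A query is assembled one bit at a time in a *packet*, which after each bit is sent to a random station. An adversary with a limited budget creates few packets, and these are unlikely to crowd any station. A completed packet collects the entries it needs, in encrypted form, from random positions of an encoding of the database. Its last station releases the answer.

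Several ingredients come from earlier work:

* Assembling the input along a tree of prefixes is from [2, 8].
* Security for a few inputs, and its extension by spreading inputs over many instances, follow bounded-collusion functional encryption [20, 17].
* Hiding data at random addresses is from zero-knowledge PCPs [25].
* We also use Yao's secret sharing for monotone circuits (see [7]), perfect hashing as in [16], masked evaluation [6], random routing [29], and Reed–Muller codes for load balancing [23].

Our contribution is an unconditional construction in which stations can feed one another without growing in size, and in which the network itself enforces the bound on each station's use.

### 1.4 Organization of this paper

Section 2 gives the model, and Section 3 proves the main theorem. Section 4 treats adversaries that hold the whole file. Section 5 contains the applications and the matching lower bound. One technical lemma is proved in Appendix A.

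## 2 Preliminaries

**Notation.** Logarithms are to base 2. The distance between distributions is statistical distance. Running times refer to a random access machine that can sample uniform integers and whose word holds one cell of the file.

### 2.1 The Model – Access Algorithms and CDs

**Definition 1.** An **access algorithm** $\mathcal A$ for databases $d\in\{0,1\}^n$ answers a query $q\in\{0,1\}^\nu$ by
$$\mathcal A(q,d;r)=C\big(q,d_{i_1(q)},\dots,d_{i_k(q)},r\big),$$
where $r$ is a fresh uniform string. Both $C$ and the indices $i_j(q)$ are computed by public circuits. The **size** $s$ of $\mathcal A$ is their total number of wires.

We assume $n\ge2$ and $\nu,k\ge1$. A secret program can be placed in $d$ and run by a universal circuit.

**Definition 2.** A **CD scheme** for $\mathcal A$ with **cost** $t$ consists of two algorithms. The randomized algorithm $\mathsf{Burn}(d)$ outputs an array of cells, the CD. The algorithm $\mathsf{Read}(q)$ makes at most $t$ probes to the CD and runs in time $O(t)$. Its output always equals $\mathcal A(q,d;r_q)$ for some $r_q$, and for each fixed $q$ the string $r_q$ is uniform over the coins of $\mathsf{Burn}$.

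The scheme is **$(T,J,\lambda)$-secure** if there is a simulator that answers probes online, using at most $J$ calls to $\mathcal A(\cdot,d)$, with the following property. For every $d$ and every adversary making at most $Tt$ adaptive probes, the real and simulated views are within distance $2^{-\lambda}$.

The adversary may depend on $d$, so side information is covered. The simulator depends on neither the adversary nor $d$.

**Definition 3.** A scheme is **$(\varepsilon,\delta)$-private** against a class of adversaries if, for every adversary in the class, all $d,d'$ differing in one entry, and every set $V$ of views,
$$\Pr_d[V]\le e^\varepsilon\Pr_{d'}[V]+\delta .$$

### 2.2 Three Tools

**Hashing.** For $x\in\{0,1\}^b$, a prime $p$ and $\rho\in\mathbb F_p$, let $\tau_\rho(x)=\sum_i x_i\rho^{i-1}\in\mathbb F_p$. Two distinct strings collide for fewer than $b$ values of $\rho$. So if $p>b\kappa^2$, then for every set of at most $\kappa$ strings some $\tau_\rho$ is injective on that set.

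**Limited Independence.** View $x\in\{0,1\}^b$ as an element of $\mathbb F_{2^b}$, and write $V(x)=(1,x,\dots,x^{\kappa-1})$ in bits. Any $\kappa$ of these vectors are linearly independent over $\mathbb F_2$. So for uniform $\zeta$, the map $x\mapsto\langle\zeta,V(x)\rangle$ is $\kappa$-wise independent. Under at most $\kappa$ adaptive evaluations it is distributed exactly as a random function.

**A Tail Bound.** Suppose that each of at most $B$ successive events has probability at most $\pi$ given the past. A union bound over sets of $j$ events gives
$$\Pr[\text{at least } j \text{ occur}]\le\binom Bj\pi^j\le\min\big\{(B\pi)^j,\ (eB\pi/j)^j\big\}.\tag{1}$$

## 3 Publishing an Access Algorithm

**Theorem 1.** *Fix $0<\gamma\le1$. Let $\mathcal A$ be an access algorithm of size $s$, let $T,\lambda\ge1$ be integers, and put $m=s+\lambda+\lceil\log(nT)\rceil$. Then $\mathcal A$ has a $(T,\,3T+\lambda,\,\lambda)$-secure CD scheme of cost $t$, where $\lambda\le t\le\mathrm{poly}(m)$. Cells have $\mathrm{poly}(m)$ bits. The length of the CD and the time of $\mathsf{Burn}$ are at most*
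$$(n^{1+\gamma}+T)\cdot\mathrm{poly}(m).$$
*The simulator runs in time polynomial in $n,T,m$. The polynomials depend only on $\gamma$.*

We first restrict the adversary to following logical rules (Section 3.1). We then choose rules that force it to run each station honestly (Section 3.2), and arrange that honest runs reveal only their outputs (Section 3.3). The last two steps require that no station be used too often, which the network guarantees (Sections 3.4 and 3.5).

### 3.1 Locks

A *lock system* has a finite set of *flags* and public *rules* of the form $\varphi_1\wedge\dots\wedge\varphi_j\Rightarrow\psi$, with $j\ge1$. It also has secret bits $y_e$. Each secret bit comes with flags $\mathsf{ask}_e,\mathsf{val}_{e,0},\mathsf{val}_{e,1}$ and one *hidden rule*
$$\mathsf{ask}_e\Rightarrow\mathsf{val}_{e,y_e}.$$
No other rule has a $\mathsf{val}$ flag as its conclusion. Some of the remaining flags are *tolls*, each with a positive integer *price*. The *closure* of a set of tolls is the set of flags derivable from it.

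Let $\Lambda$ be the number of pairs consisting of a rule and one of its premises. Let $\Delta$ bound both the number of premises of a rule and the number of rules in which a flag is a premise.

**Lemma 2 (Locking Lemma).** *Let $P\ge1$ and $\mu=\lambda+2+\lceil\log\Lambda\rceil$. A lock system can be encoded as a random array, with a key for each flag, so that the following hold.*

*(a) The key of a toll of price $c$ can be obtained with $c$ probes. Given the keys of the premises of a rule, $\Delta\mu$ probes yield the key of its conclusion. For a hidden rule they also yield $y_e$.*

*(b) For every $y$, any $P$ adaptive probes can be efficiently simulated within distance $2^{-\lambda}/4$. The simulator buys tolls one at a time, at total price at most $P$. Its only information about $y$ is the closure, which it is told after each purchase.*

*The number of cells is $2P+\mu\Lambda$ plus the sum of the prices. The cell size and the encoding time per cell are $\mathrm{poly}(\Delta,\mu,\log P)$.*

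The proof is in Appendix A.

### 3.2 Forcing Honest Computation

A *reading circuit* has NAND gates and *read gates*. A read gate for the secret bit $y_e$ has a control wire $c$ and outputs $c\wedge y_e$. It *reads* $e$ when $c=1$. Thus all wire values are determined by the input and the bits read.

A *network* consists of stations arranged in layers. Each station has at most two successors, which lie in the next layer. It also has a reading circuit with its own secret bits. The input of this circuit is a $b$-bit *packet*. Its output lists at most two packets and names a successor for each, except in the last layer, where the output is an answer. One station of the first layer, the *root*, holds a fixed public packet.

Given a set $B$ of *paid* stations, define sets of packets $X_v$ layer by layer. The root has its fixed packet. Any other station $v$ has the packets sent to it by paid stations $v'$ on inputs in $X_{v'}$.

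**Lemma 3.** *For every network and every $\kappa$ there is a lock system with the same secret bits and one toll per station, satisfying (a) and (b) below. Both $\Delta$ and the number of rules per station are polynomial in $\kappa$ and the size of the circuits.*

*(a) A reader who pays the stations along a chain of packets from the root can derive the bits read on those packets, using only rules of those stations.*

*(b) Suppose that $|X_v|\le\kappa$ for all $v$. Then the closure of the tolls of $B$ contains $\mathsf{ask}_e$ exactly when some $v\in B$ reads $e$ on some packet of $X_v$.*

Under the hypothesis of (b), the closure can therefore be computed from $B$ and the values of the bits read.

*Proof.* Take the least prime $p>b\kappa^2$. Each station gets a copy of its circuit for every $(\rho,\tau)\in\mathbb F_p^2$. The copy has a flag $[\rho,\tau,w,\beta]$ for each wire $w$ and bit $\beta$. The *encoding* of a packet $x$ at the station is the set of input flags
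$$\big\{[\rho,\tau_\rho(x),\mathrm{in}_i,x_i]\ :\ \rho\in\mathbb F_p,\ i\le b\big\}.$$

Before making the copies, we extend the circuit. For each input flag $\psi$ of a successor, add a wire that equals 1 exactly when $\psi$ belongs to the encoding of a packet sent to that successor. We say that this wire *exports* $\psi$. The control wire of a read gate for $e$ exports $\mathsf{ask}_e$.

The public rules are as follows. Each has the station's toll as an additional premise. In the first two items, all wire flags belong to one copy, and we omit $\rho,\tau$.

1. For a gate $w=\mathrm{NAND}(w_1,w_2)$ and bits $\beta_1,\beta_2$: $\ [w_1,\beta_1]\wedge[w_2,\beta_2]\Rightarrow[w,\mathrm{NAND}(\beta_1,\beta_2)]$.
2. For a read gate $w$ for $e$ with control $c$: $\ [c,0]\Rightarrow[w,0]$, and $[c,1]\wedge\mathsf{val}_{e,\beta}\Rightarrow[w,\beta]$.
3. For a wire $w$ that exports $\psi$, using new flags $\langle\rho,w\rangle$: $\ [\rho,\tau,w,1]\Rightarrow\langle\rho,w\rangle$ for all $\rho,\tau$, and $\bigwedge_\rho\langle\rho,w\rangle\Rightarrow\psi$.

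Finally, the root's toll implies each flag in the encoding of its packet.

Suppose that a station is paid and the encoding of $x$ has been derived. Write $w(x)$ for the value of wire $w$ on $x$. By induction on the gates, $[\rho,\tau_\rho(x),w,w(x)]$ is derivable for all $\rho$ and $w$. At a read gate whose control is 1, the induction step uses item 3, then the hidden rule, then item 2. Consequently every flag exported on $x$ is derivable. This proves (a) and one direction of (b).

For the other direction, we show by induction on the layers that every derivable input flag of $v$ belongs to the encoding of a member of $X_v$. An unpaid station exports nothing. For a paid station $v$, choose $\rho^*$ such that $\tau_{\rho^*}$ is injective on $X_v$.

A copy $(\rho^*,\tau)$ then receives either no input flag, or only flags of a single $x\in X_v$. In the first case nothing is derivable in that copy. In the second case every derivable flag gives the true value of its wire on $x$, because $\mathsf{val}_{e,1-y_e}$ is never derivable. Hence $\langle\rho^*,w\rangle$ is derivable only if $w(x)=1$ for some $x\in X_v$.

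Every export requires such a flag. So $v$ exports only what it exports on members of $X_v$, whatever happens in the copies with $\rho\ne\rho^*$. This gives both the induction step and the claim about $\mathsf{ask}_e$. □

### 3.3 Hiding a Secret from a Few Honest Runs

**Lemma 4.** *Let $G(x,\sigma)$ be a Boolean circuit with public input $x$ and secret input $\sigma$. There is a randomized encoding of $\sigma$ as secret bits $y$, and a reading circuit that on input $x$ always outputs $G(x,\sigma)$, with the following property. For every $\sigma$, the bits read on up to $\kappa$ distinct, adaptively chosen inputs can be simulated online and exactly from those inputs and their outputs. The circuit size, encoding time and simulation time are $\mathrm{poly}(|G|,\kappa)$.*

*Proof.* We treat linear functions first, and then reduce $G$ to them.

*Linear functions.* Let $Y\in\mathbb F_2^\ell$ be secret. We wish to reveal $\langle c,Y\rangle$ for at most $\kappa'$ vectors $c$. Take the least prime $p>\ell\kappa'^2$. Choose vectors $Y^\rho$, for $\rho\in\mathbb F_p$, uniformly subject to $\sum_\rho Y^\rho=Y$. For each $(\rho,\tau)$ choose an independent uniform vector $U^{\rho,\tau}\in\mathbb F_2^\ell$ of even parity. Store
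$$y_{\rho,\tau,i,\beta}=\beta\,Y^\rho_i+U^{\rho,\tau}_i .$$
On query $c$, read $y_{\rho,\tau_\rho(c),i,c_i}$ for all $\rho$ and $i$. These bits sum to $\langle c,Y\rangle$.

Fix at most $\kappa'$ queries, and let $Y'$ give the same answers to them as $Y$. Choose $\rho^*$ such that $\tau_{\rho^*}$ is injective on the queries. Add $Y+Y'$ to $Y^{\rho^*}$. For each query $c$, add the coordinatewise product of $c$ and $Y+Y'$ to $U^{\rho^*,\tau_{\rho^*}(c)}$. This product has even parity, because $\langle c,Y+Y'\rangle=0$. We obtain a bijection from the random choices for $Y$ to those for $Y'$ that preserves every bit read. So the distribution of the bits read depends only on the queries and their answers.

This also covers adaptive queries. The probability of a transcript is the probability that the adversary makes its choices given the earlier bits, times the probability that the table has the stated bits. After each new answer, the simulator picks any $Y'$ consistent with all the answers so far. It samples the new bits from an encoding of $Y'$, conditioned on the bits already shown. Both steps are linear algebra over $\mathbb F_2$.

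*Circuits.* Write $G$ with NAND gates. Give each wire $w$ an independent $\kappa$-wise independent mask $\alpha_w(x)=\langle\zeta_w,V(x)\rangle$. Let $Y$ list all monomials of degree at most two in the bits of $\sigma$ and of the $\zeta_w$.

The reader obtains, in order, the masked values $z_w=w(x,\sigma)+\alpha_w(x)$. For an input wire, this is a linear function of $Y$ whose coefficients are determined by $x$. For $w=\mathrm{NAND}(w_1,w_2)$ we have
$$z_w=1+\big(z_{w_1}+\alpha_{w_1}(x)\big)\big(z_{w_2}+\alpha_{w_2}(x)\big)+\alpha_w(x).$$
This is a linear function of $Y$ whose coefficients are determined by $x,z_{w_1},z_{w_2}$. For each output wire the reader also obtains $\alpha_w(x)$. We answer all these linear queries by the first part, with $\kappa'=2\kappa|G|$.

Over at most $\kappa$ distinct inputs, the $z_w$ are independent uniform bits. The output masks are determined by these bits and the outputs. So the answers to the linear queries can be simulated exactly, and hence so can the bits read.

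To obtain a reading circuit, use one read gate for each pair of a linear query and a stored bit. Its control wire tests whether the query needs that bit. □

### 3.4 The Network

**Encoding the Database.** Let $g=\lceil(2\lceil\log n\rceil)^{1/\gamma}\rceil$ and $D=\lceil\log_g n\rceil$. Let $\mathbb F$ be a field of characteristic two with $Dg<|\mathbb F|\le2Dg$. Identify $[n]$ with points $\xi_1,\dots,\xi_n$ of a grid of side $g$ in $\mathbb F^D$. Interpolation gives a polynomial $\hat d$ with $\hat d(\xi_i)=d_i$ and total degree at most $D(g-1)\le|\mathbb F|-2$.

A univariate polynomial of degree at most $|\mathbb F|-2$ sums to zero over $\mathbb F$. Therefore
$$d_i=\sum_{\theta\in\mathbb F\setminus\{0\}}\hat d(\xi_i+\theta\eta)\qquad\text{for every }\eta\in\mathbb F^D.\tag{2}$$
For uniform $\eta$, each point in this sum is uniform. Since $2D\le g^\gamma$, we have $|\mathbb F|^D\le(gn)^{1+\gamma}$. All values of $\hat d$ can be computed in time $n^{1+\gamma}\mathrm{poly}(m)$, by interpolating one coordinate at a time.

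**Stations.** Let $N=2^a\ge|\mathbb F|^D$, where $a$ is fixed below. Put
$$h=k(|\mathbb F|-1),\qquad L=a(\nu+2h+1),\qquad\kappa=\lambda+L.$$
There are layers $0,\dots,L$, each with one station for every address in $\{0,1\}^a$. The two successors of a station are obtained by dropping the first bit of its address and appending a bit.

The stations of layer $ja$ are the *hubs* of level $j$. A packet travels from a hub $u$ to any hub $u'$ of the next level by appending the bits of $u'$ one at a time. We call this a *hop*. If the pair $(u,u')$ is uniform, then each station on the hop is uniform in its layer. The first $D\log|\mathbb F|$ bits of a hub's address name a point of $\mathbb F^D$, and the hub stores the value of $\hat d$ there.

A packet consists of a *name*, a *route* and an encrypted *payload*. The name is a prefix of a query. The route lists hubs to be visited. The payload consists of $k$ accumulators in $\mathbb F$, which are taken to be zero up to level $\nu$. The root holds a packet with the empty name. Stations between hubs forward packets along their routes. Hubs act as follows.

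> **[Branching Phase]** On a name $x$, a hub of level $j<\nu$ creates packets named $x0$ and $x1$. It sends them to independent uniform hubs $u(x0)$ and $u(x1)$ of level $j+1$.
>
> **[Planning Phase]** On a name $q$, a hub of level $\nu$ chooses a uniform $\eta\in\mathbb F^D$ and draws a route $u_1,\dots,u_{2h+1}$. The addresses in even positions name the $h$ points $\xi_{i_j(q)}+\theta\eta$, for $j\le k$ and $\theta\ne0$, in a fixed order. Their remaining bits, and all addresses in odd positions, are fresh and uniform.
>
> **[Collection Phase]** The hub visited for the pair $(j,\theta)$ adds its value of $\hat d$ to accumulator $j$.
>
> **[Answer Phase]** By (2), the payload arriving at the last hub is $(d_{i_1(q)},\dots,d_{i_k(q)})$. This hub chooses $r$ and outputs $\mathcal A(q,d;r)$.

Each station $v$ has two $2\kappa$-wise independent functions of the name, $f_v$ and $r_v$, all chosen independently. Its coins on name $x$ are $r_v(x)$. The payload of a packet named $x$ that is sent to $v$ is XORed with $f_v(x)$. Every station decrypts the incoming payload and encrypts the outgoing ones.

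The secret $\sigma_v$ consists of $f_v$, $r_v$, the functions $f$ of the two successors, and the stored value of $\hat d$, if any. The action of the station is a circuit of size $\mathrm{poly}(m,a)$ in the packet and $\sigma_v$, and this circuit depends only on the layer. In particular it does not contain the circuits or keys of later stations.

**The CD.** $\mathsf{Burn}$ applies Lemma 4 independently to every station, then applies Lemma 3, and then Lemma 2 with $P=Tt$. Stations in the last layer have price $t/2$. All others have price 1. $\mathsf{Read}(q)$ follows the packets named by the prefixes of $q$, paying the stations on the way.

As long as $P\le N$, the time of $\mathsf{Read}$ apart from the last toll is at most $(m+a)^c$ for an integer constant $c=c(\gamma)\ge1$. Set $t=2(m+a)^c$, and let $a$ be the least positive integer such that
$$N=2^a\ge\max\big\{|\mathbb F|^D,\ 800\,Tt^2\big\}.\tag{3}$$
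Then $P\le N$, $a=O(m)$ and $N\le(n^{1+\gamma}+T)\,\mathrm{poly}(m)$.

### 3.5 No Station Is Crowded

In the *network game*, a player adaptively pays stations, at total price at most $P$. After each payment, the packets waiting at paid stations are processed one at a time, in a fixed order, until none remain. The player sees every output. The game stops and *fails* as soon as one of the following happens:

1. The $3P$-th branching is about to take place.
2. Some station has received more than $\kappa$ packets.
3. Answer number $3T+\lambda+1$ is about to be computed.

Before the game stops, each $f_v$ and $r_v$ is evaluated at no more than $\kappa+2\le2\kappa$ names. We may therefore treat them as truly random functions. A name occurs at most once in each layer. So all coins are fresh, and all encrypted payloads are independent uniform strings.

It follows that **the game can be simulated exactly with at most $3T+\lambda$ calls to $\mathcal A(\cdot,d)$**. Names and routes do not depend on $d$, encrypted payloads are sampled uniformly, and each answer takes one call.

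**Lemma 5.** *For every player, the network game fails with probability at most $\frac38\,2^{-\lambda}$.*

*Proof.* By the first stopping condition, fewer than $6P$ names are ever created. We bound the probability of each kind of failure by $2^{-\lambda}/8$.

*Too many branchings.* Call a name $x$ a *repeat* if $u(x)$ is also the destination of an earlier name of the same length. Given the past, a new name is a repeat with probability at most $6P/N$. Each branching takes place at a paid hub. At most $P$ hubs are paid, and each has at most one name that is not a repeat. So the first failure requires at least $2P$ repeats. By (1) and (3), its probability is at most
$$(18eP/N)^{2P}\le16^{-2P}\le2^{-\lambda}/8,$$
where we used $P\ge\lambda$.

*A crowded station.* Fix a station $v$ in one of the layers $ja+1,\dots,(j+1)a$. If $j=0$, it receives at most two packets.

If $1\le j<\nu$, draw the whole triple $u(x),u(x0),u(x1)$ at the moment a name $x$ of length $j$ is created. Drawing the last two addresses early, without showing them, does not change the game. Given the past, the probability that the hop of $x0$ or of $x1$ would pass through $v$ is at most $2/N$. This bound holds whether or not the player later causes $x$ to branch.

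If $j\ge\nu$, similarly draw $u(q)$ and the whole route of $q$ at the moment the name $q$ is created. Any two consecutive addresses in $u(q),u_1,\dots,u_{2h+1}$ are independent and uniform. So this route passes through $v$ with probability $1/N$.

In either case, $v$ can receive more than $\kappa$ packets only if at least $\kappa/2$ of these events occur. By (1), this has probability at most $(12P/N)^{\kappa/2}\le8^{-\kappa}$. There are $(L+1)N\le4^L$ stations, and $4^L8^{-\lambda-L}\le2^{-\lambda}/8$.

*Too many answers.* At most $P/(t/2)=2T$ stations of the last layer are paid. So the third failure requires at least $T+\lambda$ routes that end at the same hub as an earlier route. There are fewer than $6P$ routes, and each does so with conditional probability at most $6P/N$. By (1) and (3), the probability is at most
$$\left(\frac{36e\,P^2}{N(T+\lambda)}\right)^{T+\lambda}\le8^{-(T+\lambda)}\le2^{-\lambda}/8.\qquad\square$$

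### 3.6 Proof of Theorem 1

The bounds on size and time follow from (3), since each of the $(L+1)N$ stations contributes $\mathrm{poly}(m)$ cells. Correctness follows from Lemmas 2(a), 3(a) and 4 together with (2), and needs no bound on the load. The coins used for $q$ are $r_v(q)$, where $v$ is its last hub. They are uniform, because the functions $r_v$ of the last layer are independent of the route.

For security, fix $d$ and an adversary making at most $P=Tt$ probes. We change the experiment in four steps.

1. Answer the probes with the simulator of Lemma 2, giving it the true closures. This changes the view by at most $2^{-\lambda}/4$.
2. Treat its purchases as payments in the network game, running the reading circuits on the packets. Compute the closures from the bits read, and stop if the game fails. By Lemma 3(b), nothing changes unless the game fails.
3. At each station, produce the bits read with the simulator of Lemma 4. Given all the $\sigma_v$, the encodings of different stations are independent, and each station processes at most $\kappa$ distinct packets. So this replacement, made one station at a time, is exact.
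4. The experiment now uses only the outputs of the network game. Simulate these exactly with at most $3T+\lambda$ calls to $\mathcal A(\cdot,d)$, as in Section 3.5.

The last experiment defines the required simulator, and all its parts are efficient. Steps 3 and 4 preserve the probability of failure, so Lemma 5 bounds the change in step 2. The total distance is at most $(\frac14+\frac38)2^{-\lambda}<2^{-\lambda}$. □

## 4 Adversaries That Hold the Whole CD

Now let all parties have access to a random oracle $\mathcal H$ with sufficiently long outputs. We put each cell inside a Merkle puzzle [27].

**Theorem 6.** *In the setting of Theorem 1, there is a $t\le\mathrm{poly}(m)$ such that, for every integer $W\ge2$, the algorithm $\mathcal A$ has a scheme in the random oracle model with the following properties.*

*(a) $\mathsf{Burn}$ takes time $(n^{1+\gamma}+T)\,\mathrm{poly}(m,\log W)$.*

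*(b) $\mathsf{Read}$ takes time $O(tW)$ and makes at most $tW$ oracle calls. With probability at least $1-2^{-\lambda}$, it agrees on every query with an underlying CD scheme for $\mathcal A$.*

*(c) For every $d$, the view of any adversary that receives the whole CD and makes at most $T\cdot tW$ oracle calls can be simulated within distance $2^{-\lambda}$. The simulator is efficient, does not depend on the adversary, and makes at most $42T+\lambda+1$ calls to $\mathcal A(\cdot,d)$.*

*Proof.* Take the CD $Z_1,\dots,Z_S$ of Theorem 1 with parameters $14T$ and $\lambda+1$, and let $t$ be its cost. Put $\ell=\lambda+\lceil\log(SW)\rceil$. For each cell $i$, choose a uniform $w_i\in[W]$ and publish
$$Z'_i=\mathcal H(i,w_i)\oplus(0^\ell,Z_i).$$
To open a cell, the reader tries every $w\in[W]$ and looks for the prefix $0^\ell$. The probability that any wrong pair $(i,w)$ passes this test is at most $SW2^{-\ell}\le2^{-\lambda}$. This proves (a) and (b).

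For (c), publish uniform strings $Z'_i$ and choose the $w_i$ privately. Answer new oracle calls uniformly, except for a *hit*, which is a call $(i,w_i)$. On a hit, probe $Z_i$ and return $Z'_i\oplus(0^\ell,Z_i)$. This reproduces the real view exactly.

Let $Q=TtW$, and assume that no call is repeated. At most $2Q/W=2Tt$ cells receive $W/2$ calls or more. A call to a cell that has had fewer than $W/2$ earlier calls is a hit with conditional probability at most $2/W$. By (1), the probability of $12Tt$ hits of this kind is at most $(e/6)^{12Tt}\le2^{-\lambda-1}$. Outside this event at most $14Tt$ cells are probed, and the simulator of Theorem 1 answers these probes within distance $2^{-\lambda-1}$. □

**Obfuscation.** Let $d$ describe a circuit, let $\mathcal A$ be a universal circuit, and take $W=T\ge2$. Obfuscation and evaluation then take time $T\cdot\mathrm{poly}(m)$. An adversary with $T^2$ oracle calls and unlimited other computation can be simulated from $O(T+\lambda)$ black-box evaluations of the circuit.

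## 5 Feasibility Results

### 5.1 The CD Model – Perturbation $\tilde O(\sqrt T)$ Suffices

We say that an adversary does *$T$-fold work* if it makes at most $Tt$ probes in the model of Theorem 1, or at most $TtW$ oracle calls in the model of Theorem 6.

**Theorem 7.** *Let $0<\varepsilon\le1$, $0<\delta\le\frac12$ and $T\ge1$. There is a CD scheme, of size and cost $\mathrm{poly}(n,T,1/\varepsilon,\log(1/\delta))$, that is $(\varepsilon,\delta)$-private against adversaries doing $T$-fold work. With probability 1 it answers every subset sum within*
$$\mathcal E=O\Big(\varepsilon^{-1}\sqrt{T+\log(1/\delta)}\ \log(T/\delta)\Big).$$
*In the random oracle model the same privacy holds for adversaries that are given the whole CD. The cost is then multiplied by $W$ and the size by $\mathrm{poly}(\log W)$, and all answers are within $\mathcal E$ with probability at least $1-\delta$.*

*Proof.* Put $\lambda=\lceil\log(16/\delta)\rceil$, $J=42T+\lambda+1$ and $\sigma=4\varepsilon^{-1}\sqrt{J\ln(2/\delta)}$. By [10], answering $J$ adaptive queries of sensitivity one with independent $N(0,\sigma^2)$ noise is $(\rho+2\sqrt{\rho\ln(2/\delta)},\ \delta/2)$-differentially private, where $\rho=J/(2\sigma^2)$. For our $\sigma$ the first parameter is at most $\varepsilon$. Rounding the answers preserves this guarantee.

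For some $\mathcal E=O(\sigma\sqrt{\log(J/\delta)})$, a circuit of size $\mathrm{poly}(\mathcal E,\log(J/\delta))$ samples an integer in $[-\mathcal E,\mathcal E]$ whose law is within $\delta/(16J)$ of the rounded Gaussian. It compares a uniform number with a table of cumulative probabilities. Let $\mathcal A$ add this noise to $\sum_{i\in q}d_i$, and apply Theorem 1 or Theorem 6. Accuracy is immediate.

On every database, the adversary's view is within $2^{-\lambda}+\delta/16\le\delta/8$ of the output of one fixed $(\varepsilon,\delta/2)$-private process. The view is therefore private with additive term $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. □

*Remark 1.* For $\delta\ll1/n$ and small $\varepsilon$, this implies privacy in the guessing game of [12, Definition 4]. There $d$ is uniform, and the adversary chooses $i$, receives the other entries, and guesses $d_i$. Flipping $d_i$ and summing over $i$ gives $\Pr[\text{right}]\le e^\varepsilon\Pr[\text{wrong}]+n\delta$.

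*Remark 2.* The proof uses only that the queries are integer-valued, have sensitivity one, and are computed by small circuits. It applies equally to records with many attributes and to all counting queries given by circuits of a fixed polynomial size.

### 5.2 Tightness of the Perturbation

The lower bound is the attack of [12], in the Fourier form of Dwork and Yekhanin [15], applied to a part of the database.

**Proposition 8.** *Let $4\le T\le n$. If a release answers all subset sums within $\mathcal E$, then $T$ runs of its reader recover all but $16\mathcal E^2$ entries of a fixed set of more than $T/4$ entries. Hence $(1,0.1)$-privacy against $T$-fold work requires $\mathcal E=\Omega(\sqrt T)$.*

*Proof.* Let $T'$ be the largest power of two not exceeding $T/2$. Each coordinate of the Hadamard transform of $(d_1,\dots,d_{T'})$ is a difference of two subset sums, so it can be learned within $2\mathcal E$. Inverting the transform gives a vector at squared Euclidean distance at most $4\mathcal E^2$ from the truth. Rounding this vector makes at most $16\mathcal E^2$ errors.

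Under $(1,0.1)$-privacy, a fixed entry of a uniform database can be guessed with probability at most $(e+0.1)/(e+1)<0.76$. So $16\mathcal E^2\ge0.24\,T'$. □

### 5.3 Key Agreement among Many Parties

Our last application uses the nearly linear dependence on both $n$ and $T$. In non-interactive key agreement, $K$ parties simultaneously post one message each. Each party then computes a common key from the messages and its own coins.

**Theorem 9.** *Fix $\gamma>0$, and let $K\ge2$, $\lambda\ge\log M$ and $M\ge2K\lambda$. In the random oracle model there is a $K$-party non-interactive key agreement protocol in which each party runs in time $M^{1+\gamma}\mathrm{poly}(K,\lambda)$. The parties agree on a $\lambda$-bit key except with probability $O(K2^{-\lambda})$. An adversary with unlimited computation and $Q\le M^2$ oracle calls distinguishes the key from uniform with advantage*
$$O\big(K(Q+M)/M^2+K2^{-\lambda}\big).$$

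Take $K$ fixed, $\lambda=\lceil\log^2M\rceil$ and $\gamma$ small. The security exponent is then arbitrarily close to 2. It cannot exceed 2. One side can play $K-1$ of the parties, and any two-party protocol in this model with $N$ oracle calls can be broken with $O(N^2)$ calls [4].

*Proof.* We use Theorem 6 with $T=W=M$. Let $J=42M+\lambda+1$.

We need a $(J+1)$-wise independent function that reads little of its description. Guruswami, Umans and Vadhan [22] construct, for every constant $\alpha>0$, explicit bipartite graphs with the following parameters. There are $2^b\ge J+1$ left vertices, of degree $D'=\mathrm{poly}(b)$, and at most $D'^2(J+1)^{1+\alpha}$ right vertices. Every set $X$ of at most $J+1$ left vertices has at least $\frac34D'|X|$ neighbours.

Embed $[M]^{K-1}$ in the left side, with $b=O(K\lambda)$. Put a uniform $\lambda$-bit string on each right vertex, and let $\mathsf{Key}(I)$ be the XOR of these strings over the edges leaving $I$. Every nonempty set of at most $J+1$ left vertices has a neighbour met by exactly one of its edges. So $\mathsf{Key}$ is $(J+1)$-wise independent.

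Let $\mathsf{Tag}$ be a part of the oracle disjoint from the part used in Theorem 6, with domain $[M^2]$ and outputs of $5\lambda$ bits. It is injective except with probability $2^{-\lambda}$.

> **[Posting Phase]** Each party $j\ge2$ picks $\lambda M$ independent uniform points of $[M^2]$ and posts their tags. Party 1 picks uniform distinct points $x_1,\dots,x_M$ and posts their tags in order. It also picks $\mathsf{Key}$ and posts a CD for the following algorithm. On a query $(I,j,x)$ with $I=(i_2,\dots,i_K)$, output $\mathsf{Key}(I)$ if $x=x_{i_j}$, and reject otherwise.
>
> **[Key Phase]** Let $i_j^*$ be the least $i$ such that party $j$ posted $\mathsf{Tag}(x_i)$, and let $I^*=(i_2^*,\dots,i_K^*)$. The key is $\mathsf{Key}(I^*)$. Party 1 computes it directly. Party $j$ reads it from the CD with the query $(I^*,j,x_{i_j^*})$.

The database consists of the $x_i$ and the strings that define $\mathsf{Key}$. It has $M^{1+\alpha}\mathrm{poly}(K,\lambda)$ bits. The algorithm has size $\mathrm{poly}(K,\lambda)$, and the entries it reads depend only on the query. Taking $\alpha$ and the constant of Theorem 6 small enough gives the stated running time. Party $j$ misses all the $x_i$ with probability $(1-1/M)^{\lambda M}\le e^{-\lambda}$, which gives the bound on disagreement.

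For security, assume that all the $i_j^*$ exist. Give the adversary a challenge that is either the key or a uniform string. Conditioned on the database, $\mathsf{Tag}$, the posted tags and the challenge, Theorem 6 replaces the CD by at most $J$ queries to the algorithm, with error $2^{-\lambda}$.

Now condition only on the posted tags and on which sampled points are equal. This fixes $I^*$. The distinct sampled points still form a uniform injection into $[M^2]$. Call the points $x_{i_j^*}$ *targets*, and condition also on all sampled points that are not equal to a target. Each target remains uniform over at least $M^2-K\lambda M\ge M^2/2$ values.

Consider a modified experiment with two changes. First, $\mathsf{Tag}$ is fresh and uniform outside the points just fixed. Second, the algorithm rejects every query $(I,j,x)$ in which $i_j$ is the index of a target. The two experiments agree until a target is submitted, either to $\mathsf{Tag}$ or as the last component of a query. In the modified experiment the view is independent of the targets. So this happens with probability at most $2K(Q+J)/M^2$.

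In the modified experiment every query with $I=I^*$ is rejected, and at most $J$ other values of $\mathsf{Key}$ are revealed. By $(J+1)$-wise independence, the two kinds of challenge then give identically distributed views. Summing the errors for both kinds, and using $J=O(M)$, proves the theorem. □

## A The Locking Lemma

*Proof of Lemma 2.* The array contains a *heap* of $2P+\mu\Lambda$ cells. For each rule $R$ and each premise $\varphi$ of $R$, choose a list of $\mu$ heap addresses. The $\mu\Lambda$ addresses are uniform subject to being distinct. The key of $\varphi$ is the concatenation of its lists in a public order. All keys are padded to a common length.

Each rule and each toll has a *group* of cells and a *content*.

* The group of a rule is the union of the lists chosen for it. Its content is the key of its conclusion, together with $y_e$ if the rule is hidden.
* The group of a toll of price $c$ consists of $c$ cells at public positions outside the heap. Its content is the toll's key.

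The groups are disjoint, and contents are padded to the cell size. The cells of each group are uniform subject to their XOR being the content. All other cells are uniform. Part (a) and the size bounds are immediate.

The simulator chooses all the addresses itself, so it knows all the keys. It answers repeated probes consistently. It answers a new probe uniformly, unless the cell is the last unprobed one in its group. In that case it acts as follows.

* For a toll, it buys the toll and returns the value that makes the XOR correct.
* For a rule whose premises are all in the current closure, it returns the value that makes the XOR correct. If the rule is hidden, the closure tells it $y_e$.
* For any other rule, it aborts.

A toll is bought only when all its cells have been probed, so the total price is at most $P$. Until an abort, the simulator is sampling the real array one cell at a time. It remains to bound the probability of an abort.

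Consider the variant that answers uniformly instead of aborting. The two simulators agree up to the first abort. So an abort implies that, in the variant, the entire list of some pair $(R,\varphi)$ is probed while $\varphi$ is outside the closure.

Fix such a pair. Until $\varphi$ enters the closure, the variant can be run without the key of $\varphi$. Indeed, it needs the group and content of a rule only when all the premises, and hence also the conclusion, are in the closure. It needs the key of a toll only after buying that toll.

Condition on all the other keys and on the remaining coins of the simulator and the adversary. This determines the set of cells probed before $\varphi$ enters the closure, a set of size at most $P$. The list of $(R,\varphi)$ is still a uniform choice of $\mu$ distinct cells among at least $2P$. It lies inside the probed set with probability at most $2^{-\mu}$. A union bound over the $\Lambda$ pairs bounds the probability of an abort by $\Lambda2^{-\mu}\le2^{-\lambda}/4$. □
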